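# No Dichotomy for Asymmetric Weighted Model Counting over Ordered Domains, Assuming #ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asymmetric Weighted First-Order Model Counting (WFOMC) for CNF sentences that may compare their variables using the order of the domain. Without comparisons, every monotone CNF is in PTIME or #P-hard. We show that this dichotomy fails with comparisons, assuming the counting Exponential Time Hypothesis (#ETH). First, we give a lifted algorithm that recurses on intervals of the domain. Second, we exhibit a single conjunctive query, over one binary relation and $<$, whose probability is computable in time $n^{O(\log n)}$ and, under #ETH, not in time $n^{o(\log n)}$. Third, for every $k\ge1$ we give a monotone CNF with comparisons whose complexity under #ETH is $n^{\Theta(\log^k n)}$. Under that hypothesis, infinitely many inequivalent queries therefore lie strictly between PTIME and #P-hard. Finally, for monotone arithmetic circuits we prove the bounds $n^{\Theta(\log^k n)}$ unconditionally.

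## 1 INTRODUCTION

Weighted first-order model counting is the task shared by statistical relational learning and probabilistic databases (PDBs). In its *asymmetric* form a sentence is fixed, each ground tuple has its own probability, and we ask for the probability of the sentence. Lifted inference aims to answer in time polynomial in the size of the domain.

The theory of this problem is organized around dichotomies. Dalvi and Suciu (2012) proved that each union of conjunctive queries (UCQ), and dually each monotone CNF, is in PTIME or #P-hard. Gribkoff, Van den Broeck and Suciu (2014) proved the same for a class of CNFs with negation, and conjectured it for all CNFs. They also identified a limit: for arbitrary first-order sentences, no algorithm can tell the easy cases from the hard ones. That argument concerns *recognizing* the two cases. It does not produce a query that belongs to neither.

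The order of the domain already plays a role in this work. The algorithm Lift$^R$ of Gribkoff et al. begins by *ranking* the query, which splits a relation according to whether $x<y$, $x=y$ or $x>y$. Comparisons within one atom are harmless, because they can be absorbed into the probabilities. Comparisons between different atoms cannot be absorbed, yet they occur in most queries about dates, prices or positions. Olteanu and Huang (2009) found both PTIME and #P-hard families of such queries. It is natural to ask whether these are the only two possibilities. We prove that, under #ETH, they are not.

Our first contribution, in Section 3, is an algorithm called Lift$^<$. It sums over sets of arcs on a line that avoid a crossing pattern, and runs in quasi-polynomial time.

Our second and main contribution, stated in Section 4, is a family of explicit queries of intermediate complexity. One is a conjunctive query with eight relational atoms. The others, $Q_1,Q_2,\dots$, each use one relation and at most four relational atoms per clause. Under #ETH, the complexity of $Q_k$ is $n^{\Theta(\log^k n)}$. Hence no classification into finitely many classes under polynomial-time equivalence can replace the dichotomy. Section 5 proves the upper bounds and Section 7 the lower bounds.

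Our third contribution, in Section 6, is an unconditional version of this hierarchy for computations that only add and multiply.

## 2 BACKGROUND

### 2.1 ORDERED CNF QUERIES

The domain is $[n]=\{1,\dots,n\}$, with $n\ge2$. An *ordered CNF* is a conjunction of universally quantified clauses whose atoms are relational atoms or comparisons $x<y$ and $x=y$. Comparisons have their usual meaning. A PDB lists a rational probability for every ground relational atom. These atoms are independent, and $\Pr(Q)$ is the probability that the resulting world satisfies $Q$.

In our CNFs every relational atom is negated, so each is the negation of a UCQ with comparisons. Complementing all probabilities turns it into a *monotone* ordered CNF, one whose relational atoms are all positive.

### 2.2 COUNTING COMPLEXITY

The query is fixed, and hidden constants may depend on it. Running times omit a factor polynomial in the bit length of the probabilities. Reductions between queries, and #P-hardness, refer to polynomial-time Turing reductions. Logarithms are in base 2.

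The *size* $L$ of a 3-CNF is its number of variables plus its number of clauses. #ETH states that, for some $c>0$, #3SAT cannot be solved in time $2^{cL}$. Dell et al. (2014) state the hypothesis in terms of variables, and their sparsification theorem shows that this form is equivalent.

## 3 ALGORITHM Lift$^<$

### 3.1 DEFINITIONS

A *line* is a finite linearly ordered set of *points*. Its *gaps* are the positions between consecutive points and at its two ends, numbered from left to right. An *arc* is a pair $(p,p')$ with $p<p'$, and it *covers* the gaps between its ends. A *diagram* is a set of arcs in which each point has at most one incoming and at most one outgoing arc. The *height* of a gap is the number of arcs that cover it.

An arc $(p,p')$ *crosses* $(r,r')$ if $p<r<p'<r'$. An *$s$-grid* consists of two sets of $s$ arcs, such that each arc of the first crosses each arc of the second. All arcs of a grid cover a common gap.

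A *configuration* is a diagram with a label from a finite set $\Lambda$ on each arc and each gap. Each point $p$ has a *local weight* $f_p$, which depends on:

- the labels of the two gaps next to $p$;
- the incoming and outgoing arcs of $p$, if any, including their ends and labels.

The weight of a configuration is the product of the local weights.

### 3.2 THIN GAPS AND SMALL TABLES

Fix a constant $s$. For $N\ge2$, put $W=s\lceil\log N\rceil$.

**Lemma 3.1.** *Let $a,b$ be gaps of a diagram with $2\le b-a\le N$, and suppose that no gap strictly between them is covered by an $s$-grid. If $m$ arcs cover both $a$ and $b$, then some gap strictly between them has height at most $m+W$.*

*Proof.* Let $S(x,y)$ count the arcs that cover both $x$ and $y$, and take $a\le x<z<y\le b$. Every arc that covers $x,z$ but not $y$ crosses every arc that covers $z,y$ but not $x$. One of these two sets therefore has fewer than $s$ arcs, so

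$$\min\{S(x,z),S(z,y)\}\le S(x,y)+s-1.$$

After halving at most $\lceil\log N\rceil$ times we reach adjacent gaps with $S(x,x+1)\le m+(s-1)\lceil\log N\rceil$. Both have height at most $S(x,x+1)+1\le m+W$, and at least one lies strictly between $a$ and $b$. ∎

Suppose that each arc has three *keys* $\kappa_1,\kappa_2,\kappa_3$ in a finite linear order. A set of arcs *fails the $s$-test* if there are thresholds $\alpha,\beta$ such that:

- at least $s$ arcs have $\kappa_1\le\alpha$ and $\kappa_2\le\beta$, and
- at least $s$ arcs have $\kappa_1>\alpha$ and $\kappa_3>\beta$.

The *standard keys* of $(p,p')$ are $(p,p',p')$. With these keys, the arcs covering a gap fail the test exactly when they contain an $s$-grid.

**Lemma 3.2.** *Mark $w$ key values, including the ends of a range $J$. Let $O$ be a set of arcs whose keys are marked or outside $J$. In polynomial time one can compute from $O$ a table of $O(w^2)$ bits with the following property. If $X$ is disjoint from $O$ and its keys are marked or inside $J$, then $X$ and the table determine whether $O\cup X$ fails the $s$-test.*

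*Proof.* Divide the key values into at most $2w+1$ *zones*: the single marks and the maximal unmarked ranges. Each unmarked zone lies inside or outside $J$. For every pair of zones, list the pairs of counts that $O$ contributes to the test as $(\alpha,\beta)$ ranges over those zones. Cap each count at $s$.

Moving a threshold within a zone inside $J$ does not change the counts of $O$. Moving it within a zone outside $J$ does not change those of $X$. Within a pair of zones, therefore, any counts attainable by $O$ and any counts attainable by $X$ are attainable together. ∎

### 3.3 ALGORITHM DESCRIPTION

The input is a nonempty interval of at most $N$ points of a line, together with:

- the local weights of its points and the labels of its two end gaps;
- a labelled diagram $K$, each arc of which covers an end gap, such that both end gaps have height at most $W$;
- a lower bound $\ell(z)$ for each interior gap $z$.

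A *completion* labels the interior gaps and adds labelled arcs with both ends in the interval. The result must be a diagram, and every interior gap $z$ must have height at least $\ell(z)$ and be covered by no $s$-grid. The weight of a completion is the product of the local weights in the interval. We discard outside points that are not ends of arcs of $K$, so the line has $O(N)$ points.

A recursive call concerns the interval between two labelled gaps $a<b$. Its known arcs form three sets: $A$ covers only $a$, $B$ covers only $b$, and $O$ covers both. It also has a parameter $\theta$, and sums over the completions whose interior heights are all at least $\theta$. Initially $\theta=0$.

The *table of $O$* is given by Lemma 3.2 with standard keys. Here $J$ is the current interval, and the marks are its first and last points and the keys of $A\cup B$.

```
Step 0: If |A| > W or |B| > W, return 0.
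Step 1: If b = a+1, return the local weight of the single point.
Step 2: If a call with the same a, b, end labels, A, B, θ, |O|
        and table of O has been answered, return its answer.
Step 3: Range over an interior gap z, a label for z, and a set C of
        at most W labelled arcs inside the interval that cover z.
        Keep the choice if A ∪ B ∪ O ∪ C is a diagram in which no
        s-grid covers z, and z has height h ≥ max(θ, ℓ(z)).
Step 4: Return the sum, over these choices, of
           (call on a,z with parameter h+1)
         × (call on z,b with parameter h).
        Each call receives those arcs of A ∪ B ∪ O ∪ C
        that cover one of its end gaps.
```
**Figure 1: Algorithm Lift$^<$**

**Theorem 3.3.** *Lift$^<$ computes the total weight of all completions in $(N|\Lambda|)^{O(\log N)}$ steps. It applies only additions and multiplications to the weights.*

*Proof.* Every completion has a unique leftmost interior gap $z$ of minimum height $h$. Let $C$ be the set of added arcs that cover $z$. Once $z$, its label and $C$ are fixed, the two sides are completed independently. Interior heights must be at least $h+1$ on the left and at least $h$ on the right. Thus Steps 3 and 4 would be exact if $|C|$ were unrestricted.

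Next we justify the size restrictions. In every call, both end gaps have height at most $\max(W,\theta)$. This holds initially, and Step 4 preserves it because $h\ge\theta$. Suppose that such a call has a completion and $b-a\ge2$. Lemma 3.1 gives $\theta\le|O|+W$. Since $a$ has height $|A|+|O|$, we obtain $|A|\le W$, and likewise $|B|\le W$. When $b-a=1$, both sets have size at most 1. So Step 0 loses nothing. Neither does the bound on $C$, because $C$ is contained in the set $B$ of the left call.

The set $O$ may be large, but it affects a call only through heights and grids. Heights depend only on $|O|$. By Lemma 3.2, the presence of grids depends on $O$ only through its table. This justifies Step 2.

There are $(N|\Lambda|)^{O(W)}$ choices for $A,B,C$ and the other parameters, and $2^{O(W^2)}=N^{O(\log N)}$ tables. The time bound follows. ∎

In all our applications, each intermediate value is a sum of at most $2^{\mathrm{poly}(n)}$ products of polynomially many input weights. After clearing denominators, it has polynomial bit length.

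## 4 MAIN COMPLEXITY RESULT

We first recall the theorem whose extension we rule out.

**Theorem 4.1** (Dalvi and Suciu, 2012). *For every UCQ or monotone CNF $Q$ without comparisons, computing $\Pr(Q)$ is in PTIME or #P-hard.*

Our first query is conjunctive, with all variables existentially quantified:

$$q=\bigwedge_{i=1}^4\big(E(a_i,b_i)\wedge E(c_i,d_i)\big)\ \wedge\ a_1<\dots<a_4<c_1<\dots<c_4\ \wedge\bigwedge_{i,j=1}^4 c_4<b_i<d_j .$$

Its negation is a single clause.

For the other queries, order $[n]^k$ lexicographically. A *cell* consists of the $n$ points with a given prefix $u\in[n]^{k-1}$, and we name it $u$. The *projection* of a set $M$ of arcs is the set $M'$ of pairs $(u,v)$, $u\ne v$, such that some arc of $M$ goes from cell $u$ to cell $v$.

The only *0-diagram* is the empty set on the one-point line $[n]^0$. For $k\ge1$, a *$k$-diagram* is a diagram on $[n]^k$ such that:

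- its projection is a $(k-1)$-diagram, and
- for each cell, the arcs with an end in that cell contain no 2-grid.

The query $Q_k$ uses one relation $R$ of arity $2k+3$. We read $R(p,p',y,g,x)$, where $p,p'\in[n]^k$, as an arc with label $(y,g,x)$. The query states:

- **(a)** Every tuple has $p<p'$, and distinct tuples have distinct $p$.
- **(b)** The arcs form a $k$-diagram.
- **(c)** If one arc ends where another begins, they have the same $y$.
- **(d)** If an arc with values $(g,x)$ begins before one with values $(g',x')$, then $g<g'$ or $(g,x)=(g',x')$.

By induction on $k$, a set of arcs is a $k$-diagram exactly when each of its subsets of size at most four is one. Every violation of (a)–(d) is thus witnessed by at most four tuples, and depends only on the relative order of their entries. Forbidding these finitely many order types expresses $Q_k$ as an ordered CNF with at most four relational atoms per clause, all negated.

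Our main result is:

**Theorem 4.2.** *Let $Q=Q_k$ with $k\ge1$, or let $Q=q$ and $k=1$.*

1. *$\Pr(Q)$ is computable in time $n^{O(\log^k n)}$.*
2. *With an oracle for $\Pr(Q)$, #3SAT is solvable in time $2^{O(L^{1/(k+1)})}$.*
3. *Under #ETH, $\Pr(Q)$ is not computable in time $n^{o(\log^k n)}$.*

Part 1 is proved in Section 5 and part 2 in Section 7. Part 3 follows from part 2: each oracle call has $\log n=O(L^{1/(k+1)})$, so such an algorithm would solve #3SAT in time $2^{o(L)}$.

**Corollary 4.3.** *Assume #ETH. None of $q,Q_1,Q_2,\dots$ is in PTIME, and none is #P-hard. For $j>k$, computing $\Pr(Q_j)$ does not reduce to computing $\Pr(Q_k)$.*

*Proof.* By part 1, any problem that reduces to $\Pr(Q)$ is solvable in time $2^{O(\log^{k+1}S)}$ on inputs of size $S$. Under #ETH, this is false for #3SAT, and by part 3 it is false for $Q_j$ with $j>k$. Part 3 also excludes PTIME. ∎

## 5 PROPERTIES OF Lift$^<$

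### 5.1 THE CONJUNCTIVE QUERY IS QUASI-POLYNOMIAL

Worlds that falsify $q$ can have unbounded degree, so we first encode worlds as diagrams. Only tuples $E(u,v)$ with $u<v$ matter.

Take the points $(v,u)$ with $1\le u\le v\le n$. Sort them into *blocks* by $v$, and order block $v$ as

$$(v,v-1),\ (v,v-2),\ \dots,\ (v,1),\ (v,v).$$

If the successors of $u$ greater than $u$ are $v_1<\dots<v_r$, with $r\ge1$, draw the path $(u,u),(v_1,u),\dots,(v_r,u)$. Label all its arcs $v_r$. We permit only arcs from $(x,u)$ to $(y,u)$ with a label $\lambda$ such that $u\le x<y\le\lambda$. The *query keys* of this arc are $(u,y,\lambda)$.

Gaps carry a fixed dummy label, and points $(u,u)$ have weight 1. For $u<v$, the point $(v,u)$ has weight:

- $1-\Pr(E(u,v))$ if it has no arcs;
- $\Pr(E(u,v))$ if it has an incoming arc labelled $v$ and no outgoing arc, or has incoming and outgoing arcs with equal labels;
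- 0 otherwise.

The encoding of a world then has the probability of that world as its weight. All other diagrams have weight 0.

**Lemma 5.1.** *A world satisfies $q$ if and only if the arcs covering some gap fail the 4-test with query keys. If its diagram contains a 12-grid, then it satisfies $q$.*

*Proof.* We use the following observation.

(∗) Suppose that eight paths start before some gap, and that each has a chosen point after the gap. If the chosen points of the four earliest paths precede the other four, then $q$ holds.

Indeed, each chosen point $(x,u)$ represents a tuple $E(u,x)$. Each of the eight values $u$ is smaller than each $x$, because $(u,u)$ is last in its block. If a chosen point $(x,u)$ precedes a chosen point $(y,u')$ and $u<u'$, then $x<y$, by the order within blocks. The eight tuples therefore match $q$.

If $q$ holds, take the gap after $(c_4,c_4)$, with $\alpha=a_4$ and $\beta=\max_i b_i$. The paths of the $a_i$ and $c_j$ each have an arc over this gap, and these arcs fail the test. Conversely, suppose that the test fails at some gap. The arcs over a gap lie on distinct paths. Apply (∗), choosing the right ends of four arcs of the first kind and the last points of the paths of four arcs of the second kind.

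Now consider a 12-grid, and let $p$ be the earliest left end in its second set. Its arcs lie on distinct paths, and the paths of the first set start before $p$. If four paths of the second set start at or after $p$, apply (∗) to them and four paths of the first set. Use a gap covered by the whole grid, and choose the right ends of the grid arcs.

Otherwise, eight paths of the second set start before $p$. Apply (∗) to them at the gap just before $p$. Choose the left ends of the grid arcs on the four earliest paths, and the right ends on the other four. ∎

Run Lift$^<$ on the whole line with $s=12$, $K=\emptyset$ and $\ell=0$, using only permitted arcs. In Step 3, also reject a choice if the arcs over $z$ fail the 4-test with query keys. By Lemma 5.1, the resulting sum is $\Pr(\neg q)$.

Step 2 now needs a second table for the additional test. Let $J$ be the range of block numbers that meet the current interval. Mark its ends and the query keys of $A\cup B$. The query keys of $O$ are then marked or outside $J$.

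Consider an added arc with keys $(u,y,\lambda)$ in a completion of nonzero weight. Clearly $y\in J$. Following its path backwards leads to the point $(u,u)$ inside the interval or to an arc of $A$. Hence $u$ is in $J$ or marked. Following it forwards leads to $(\lambda,u)$ or to an arc of $B$, so the same holds for $\lambda$.

Thus Lemma 3.2 applies, and the second table also has $O(\log^2 n)$ bits. The rest of the proof of Theorem 3.3 is unchanged, and gives time $n^{O(\log n)}$.

### 5.2 EACH COORDINATE COSTS ONE LOGARITHM

**Proposition 5.2.** *For any local weights on $[n]^k$, the total weight of the configurations whose arcs form a $k$-diagram is computable in $(n|\Lambda|)^{O(\log^k n)}$ steps. Only additions and multiplications are applied to the weights.*

*Proof.* For $k=0$ there are $|\Lambda|^2$ configurations. For $k\ge1$, we reduce the problem to dimension $k-1$ with $(n|\Lambda|)^{O(\log n)}$ labels, using $(n|\Lambda|)^{O(\log n)}$ steps. The bound then follows by induction. Put $s=2$ and $N=2n$.

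*Cutting a configuration.* Let $M$ be a diagram whose projection $M'$ is a $(k-1)$-diagram. The paths of $M'$, including isolated cells, partition the cells into *tracks*. View each track as a line by concatenating its cells, and measure heights using only the arcs of that track.

Every arc stays in a cell or joins consecutive cells of a track. The arcs covering one gap of a track therefore all have an end in a common cell. So $M$ is a $k$-diagram exactly when no gap of a track is covered by a 2-grid. Assume that this holds.

The *cut* of the first cell of a track is its left end gap. The cut of any other cell is its first interior gap of height at most $W$. This gap exists by Lemma 3.1, since no arc of the track passes over a whole cell. The *piece* of a cell runs from its cut to the next cut of the track, or to the end of the track. The pieces partition the points, and each has between 1 and $2n$ points.

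*New labels.* Each gap of $[n]^{k-1}$ corresponds to a gap of $[n]^k$ at a cell boundary, and keeps its label. An arc $(u,v)$ of $M'$ is labelled by the *record* of $v$, which consists of:

- the position and label of the cut of $v$;
- the *list* of labelled arcs that cover this cut;
- the label of the gap of $[n]^k$ just before $v$.

We allow any record whose cut is interior to $v$ and whose list is a diagram of at most $W$ arcs over that cut, with no 2-grid. Each listed arc must go from $u$ to $v$ or start in $v$. There are $(n|\Lambda|)^{O(\log n)}$ records. Labels of the wrong kind receive weight 0.

*New weights.* The weight $f'_u$ sees the gap labels before and after $u$. It also sees the record of $u$ if $u$ has a predecessor, and the record of $u^+$ if $u$ has a successor $u^+$. These data determine the piece of $u$. A missing record stands for an empty list at the corresponding end of $u$. Set $f'_u=0$ unless:

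1. the record of $u$, if present, gives the correct label for the gap before $u$;
2. each arc listed for $u$ that ends beyond $u$ ends in $u^+$;
3. the union $K$ of the two lists is a diagram, and each list consists of exactly the arcs of $K$ that cover its end of the piece.

If these conditions hold, let $f'_u$ be the total weight of the completions of the piece, computed by Theorem 3.3. When $u^+$ exists, put $\ell=1$ at the gap joining $u$ to $u^+$, and $\ell=W+1$ at the interior gaps of $u^+$ before its cut. Elsewhere put $\ell=0$.

The joining gap gets a fixed dummy label. Its two neighboring points use the original labels after $u$ and before $u^+$, both of which are known. The whole table of new weights takes $(n|\Lambda|)^{O(\log n)}$ steps.

*Correctness.* A configuration on a $k$-diagram determines a labelled $(k-1)$-diagram that satisfies 1–3, and a completion of each piece. Conversely, given such data, take the union of all listed and added arcs.

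By 3, an arc listed at one cut is listed at every cut of its track that it covers. Each piece therefore sees all arcs of its track that touch its points or cover its gaps. So the union is a diagram with no 2-grid in any track. By 2 and the bound $\ell=1$, its projection is the given $(k-1)$-diagram. By the bound $\ell=W+1$, its cuts are the recorded ones. By 1, the gap labels are consistent.

The two constructions are mutually inverse. They preserve weight, since every point lies in exactly one piece. ∎

To compute $\Pr(Q_k)$, label arcs by $(y,g,x)$. Label each gap by the pair $(g,x)$ of the last arc that begins before it, or by $\bot$ if there is none. Local weights can enforce this labelling and condition (c). They can also enforce (d), since the relation in (d) is transitive and need only be checked on arcs that begin consecutively.

Finally, multiply the weight at $p$ by the probability that its outgoing labelled arc is the only tuple starting at $p$. If it has no outgoing arc, use the probability that no tuple starts at $p$. The total weight is $\Pr(Q_k)$, and $|\Lambda|=O(n^3)$. This completes part 1 of Theorem 4.2.

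## 6 EXTENSIONS AND LIMITATIONS

### 6.1 WEAKER ASSUMPTIONS

The tight exponents use #ETH. The failure of the dichotomy needs much less.

**Corollary 6.1.** *Suppose that, for some $\varepsilon>0$, #3SAT is not solvable in time $2^{O(L^\varepsilon)}$. Then no $Q_k$ is #P-hard, only finitely many are in PTIME, and they fall into infinitely many classes under polynomial-time equivalence.*

*Proof.* A #P-hard $Q_k$ would put #3SAT in quasi-polynomial time. If $Q_j$ reduces to $Q_k$, then Theorem 4.2 solves #3SAT in time $2^{O(L^{(k+1)/(j+1)})}$. For each $k$, this is possible for only finitely many $j$. The same calculation with $k=0$ covers PTIME. ∎

For a restricted model of computation, no assumption is needed. A *monotone arithmetic circuit* uses variables, nonnegative constants, and binary additions and multiplications. Give each ground tuple $\tau$ a variable $Z_\tau$, and define

$$F_{k,n}=\sum_{I\models Q_k}\ \prod_{\tau\text{ true in }I}Z_\tau ,$$

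where $I$ ranges over the worlds on $[n]$.

**Theorem 6.2.** *For each $k\ge1$, the smallest monotone arithmetic circuit for $F_{k,n}$ has size $n^{\Theta(\log^k n)}$. Every d-DNNF for the grounding of $Q_k$ has size $n^{\Omega(\log^k n)}$.*

The proof is in the appendix.

### 6.2 LIMITS OF THE RESULT

Our queries repeat a relation symbol and compare variables of different atoms. The results therefore say nothing about queries without self-joins, or about the conjecture of Gribkoff et al. for CNFs without comparisons. We also do not determine whether the PTIME ordered CNFs form a decidable class.

## 7 PROOF OF THEOREM 4.2, PART 2

We pass through the following *bipartite constraint problem*. There are variables $X_1,\dots,X_T,Y_1,\dots,Y_T$ over $[m]$, and relations $C_{ij}\subseteq[m]^2$. The task is to count the assignments with $(X_i,Y_j)\in C_{ij}$ for all $i,j$. We use

$$m=2^t,\qquad T=(t/2)^k,$$

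where $t$ is even and large enough that $2^{t/2}>T$.

Given a 3-CNF of size $L$, choose the least such $t$ with $L\le T\lfloor t/3\rfloor$. Then $t=O(L^{1/(k+1)})$. Divide the variables into $T$ groups of size at most $\lfloor t/3\rfloor$, and do the same for the clauses.

Let $Y_j$ encode an assignment to variable group $j$. Let $X_i$ encode a satisfying assignment to the at most $t$ variables of clause group $i$. Let $C_{ij}$ require that both codes are valid and agree on shared variables. Solutions correspond bijectively to satisfying assignments.

It remains to count these solutions in time $\mathrm{poly}(m)$ with an oracle for $\Pr(Q)$.

### 7.1 A DIAGRAM WITH MANY LONG PATHS

Let $\nu(x)$ be the exponent of 2 in $x$. The *type* of $p\in[m]^k$ is $(\nu(p_1),\dots,\nu(p_k))$. Let $M_k$ join each point $p$ to the next point $p^+$ of the same type, if there is one.

**Lemma 7.1.** *$M_k$ is a $k$-diagram.*

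*Proof.* It is a diagram with projection $M_{k-1}$, so by induction we need only exclude 2-grids within tracks. Number the points of a track $1,2,\dots$, and give point $x$ the level $\min(\nu(x),t)$. Arcs join consecutive points of equal level. An arc of level $i$ has at most one point of level at least $i$ strictly between its ends. An arc of least level in a 2-grid would have two such points, contributed by the opposite set. ∎

Call a type *used* if all its entries are less than $t/2$, and number the used types $1,\dots,T$. The *segment* of $p$ is $\lceil p_1/2^{t/2}\rceil$. There are more than $T$ segments, and each contains a point of every used type. We will store $X_i$ throughout segment $i$, and $Y_j$ along the path of type $j$.

### 7.2 THE QUERIES $Q_k$

Take $n=m$. Let $P$ be the set of points of used type in segments $1,\dots,T$. For $p\in P$ in segment $i$ and of type $j$, the *candidates* at $p$ are the tuples

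$$R(p,p^+,y,i,x),\qquad (x,y)\in C_{ij}.$$

All other tuples get probability 0.

By (a), a set of candidates that satisfies $Q_k$ has at most one tuple at each point. Suppose that it has one at every point of $P$. Condition (b) holds by Lemma 7.1. Condition (c) says that $y$ is constant on each type, and (d) says that $x$ is constant on each segment. The satisfying sets of size $|P|$ thus correspond exactly to the solutions of the constraint problem.

Give every candidate probability $z/(1+z)$. Up to a known factor, $\Pr(Q_k)$ equals $\sum_I z^{|I|}$, where $I$ ranges over the satisfying sets of candidates. Interpolation at $z=1,\dots,|P|+1$ recovers the coefficient of $z^{|P|}$.

### 7.3 THE CONJUNCTIVE QUERY

Here $k=1$. Let $G$ be the directed graph on $[m]$ with the *long edges* $(p,p+2^{\nu(p)+1})$ of $M_1$ and the *short edges* $(p,p+1)$. Each vertex $p$ has in-degree $\delta_p\le2$.

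Assign a pair $(x,y)\in[m]^2$ to each vertex, subject to these constraints:

- short edges within a segment preserve $x$, and long edges preserve $y$;
- $x=1$ beyond segment $T$, and $y=1$ on unused types;
- $(x,y)\in C_{ij}$ at the vertices of segment $i\le T$ and used type $j$.

These assignments correspond bijectively to the solutions we want to count. Identify $[m]^2$ with $[m^2]$, and merge each vertex constraint into an incident edge. Each edge $(p,p')$ now has a constraint $\chi_{pp'}:[m^2]^2\to\{0,1\}$.

*The database.* The domain has one block for each vertex $p$, in increasing order of $p$. Each block consists of the following parts, from left to right:

| Part | $A'$ | $C'$ | $A$ | $C$ | $V_p$ | $b$ | $d$ | $b'$ | $d'$ | $e$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Size | 4 | 2 | 3 | 3 | $m^2$ | 1 | 1 | 1 | 1 | 1 |

Thus $n=m(m^2+17)$. The *fixed* tuples have probability 1. In each block they form an *inner gadget*, with all tuples $A\to b$ and $C\to d$, and an *outer gadget*, with all tuples $A'\to b'$ and $C'\to d'$.

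The *uncertain* tuples are the *selectors* $V_p\to e$ within each block, and all tuples $V_p\to V_{p'}$ for edges $(p,p')$ of $G$. Every other tuple has probability 0.

**Lemma 7.2.** *In a world that falsifies $q$, each block has at most one selector. A world with exactly one selector in each block, starting at $v_p\in V_p$, falsifies $q$ if and only if:*

1. *every uncertain tuple that starts in $V_p$ starts at $v_p$, and*
2. *every uncertain tuple that ends in $V_p$ ends at or before $v_p$.*

*Proof.* Call the tuples $E(a_i,b_i)$ of a match its first set, and the other four its second set.

Two uncertain tuples with different starts in $V_p$ produce a match. Its first set is $A'\to b'$, and its second set is these two tuples with $C'\to d'$. This proves the first assertion and the necessity of 1. A tuple that ends in $V_p$ after $v_p$ also produces a match. Its first set is this tuple with $A\to b$, and its second set is $C\to d$ with the selector. So 2 is necessary.

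Now assume 1 and 2, and suppose that there is a match. Its eight tuples have distinct starts, and each tuple of the first set crosses each tuple of the second.

Suppose first that the match contains a fixed tuple, in block $p$. All four tuples of the opposite set have an end in that block. By 1 and $\delta_p\le2$, at most three of them are uncertain. Hence both sets contain fixed tuples.

The only crossings among fixed tuples are of $A\to b$ with $C\to d$, and of $A'\to b'$ with $C'\to d'$, within one block. All fixed tuples of the match therefore come from one gadget.

- If it is the outer gadget, the second set contains two uncertain tuples that start between $A'$ and $b'$. This contradicts 1.
- If it is the inner gadget, the second set contains an uncertain tuple that starts between $A$ and $b$, and hence at $v_p$. The first set contains an uncertain tuple that ends after $v_p$ and before $d$. This contradicts 2.

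Suppose instead that all eight tuples are uncertain. By 1, they start in eight different blocks. Say that a tuple *spans* the blocks from its start to its end, inclusive. Each tuple of the first set spans the four starting blocks of the second set, so it comes from a long edge. These four long edges end in four different blocks. Each tuple of the second set spans those blocks, so it also comes from a long edge.

Among the eight long edges, choose one whose ends have the least value $i$ of $\nu$. It spans four vertices divisible by $2^i$. But the interval $[p,p+2^{i+1}]$ contains only three. ∎

*The probabilities.* A tuple has *odds* $\omega$ if its probability is $\omega/(1+\omega)$. Let $z,\eta$ be positive integers, identify each $V_p$ with $[m^2]$ in order, and put $\chi_{pp'}(v,0)=0$. Give the selector from $v\in V_p$ odds $z\eta^{-\delta_pv}$. Give the tuple from $v\in V_p$ to $v'\in V_{p'}$ odds

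$$\omega_{pp'}(v,v')=\eta^{\,1+\chi_{pp'}(v,v')-\chi_{pp'}(v,v'-1)}-1\ \ge 0 .$$

Up to a known factor, $\Pr(\neg q)$ is the sum, over worlds that falsify $q$, of the product of the odds of their uncertain tuples. By Lemma 7.2, this is a polynomial in $z$ of degree at most $m$, and the coefficient of $z^m$ is

$$\sum_{v_1,\dots,v_m}\ \prod_p\eta^{-\delta_pv_p}\prod_{(p,p')\in G}\ \prod_{v'\le v_{p'}}\big(1+\omega_{pp'}(v_p,v')\big).$$

The innermost product telescopes to $\eta^{\,v_{p'}+\chi_{pp'}(v_p,v_{p'})}$. The coefficient therefore equals

$$\sum_{v_1,\dots,v_m}\eta^{\,\text{number of satisfied edges}} .$$

Interpolating in $z$ and then in $\eta$ recovers the number of assignments that satisfy every edge. There are $\mathrm{poly}(m)$ oracle calls, each of size $\mathrm{poly}(m)$. This completes the proof of Theorem 4.2. ∎

## 8 RELATED WORK

Our question comes from the ranking step and the impossibility theorem of Gribkoff et al. (2014). Dalvi and Suciu (2007) allow comparisons between variables that share an atom, and Olteanu and Huang (2009) study comparisons across atoms. PTIME versus #P-hard dichotomies also hold for non-repeating queries with negation (Fink and Olteanu, 2016), for UCQs with probabilities in $\{0,\tfrac12,1\}$ (Kenig and Suciu, 2021), and for homomorphism-closed queries on graphs (Amarilli and Ceylan, 2022). We know of no earlier UCQ with comparisons shown to have intermediate complexity.

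Intermediate problems are usually obtained by diagonalization (Ladner, 1975). Kun and Nešetřil (2025) rule out a dichotomy for deciding whether a graph has an ordering that avoids given patterns, by showing that such problems capture NP. In our setting the order is given, and the queries are explicit.

Lemma 3.1 expresses a known phenomenon. An, Oh and Xue (2024) prove that outerstring graphs without a fixed biclique have logarithmic treewidth, and these graphs include the crossing graphs of our grid-free diagrams. Hickingbotham et al. (2024) study the treewidth of circle graphs and circular drawings. Such results concern one given graph. We must sum over exponentially many graphs with different decompositions, and count each one once. The minimum-height rule and the tables of Lemma 3.2 serve this purpose.

Grouping integers by their exponent of 2 is a familiar way to obtain slowly growing width, as in Lozin, Razgon and Zamaraev (2018). Packing Boolean variables into large values and routing them through a graph is a standard lower-bound method (Marx, 2010).

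## 9 CONCLUSION

We gave a quasi-polynomial lifted algorithm for sums over diagrams that avoid a grid. Under #ETH, it is optimal up to a constant in the exponent for one conjunctive query with $<$, and that query is neither in PTIME nor #P-hard. Applying it one coordinate at a time gives monotone ordered CNFs of complexity $n^{\Theta(\log^k n)}$ for every $k$. These bounds hold under #ETH for general algorithms, and unconditionally for monotone arithmetic circuits.

## References

- A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS*, 2022.
- S. An, E. Oh and J. Xue. Sparse outerstring graphs have logarithmic treewidth. arXiv:2406.17424, 2024.
- N. Dalvi and D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. *PODS*, 2007.
- N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *JACM*, 2012.
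- A. Darwiche and P. Marquis. A knowledge compilation map. *JAIR*, 2002.
- H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM TALG*, 2014.
- R. Fink and D. Olteanu. Dichotomies for queries with negation in probabilistic databases. *ACM TODS*, 2016.
- E. Gribkoff, G. Van den Broeck and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. *UAI*, 2014. arXiv:1405.3250.
- R. Hickingbotham, F. Illingworth, B. Mohar and D. R. Wood. Treewidth, circle graphs, and circular drawings. *SIAM J. Discrete Math.*, 2024.
- M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *JACM*, 1982.
- B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021.
- G. Kun and J. Nešetřil. Dichotomy for orderings? arXiv:2504.13268, 2025.
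- R. Ladner. On the structure of polynomial time reducibility. *JACM*, 1975.
- V. Lozin, I. Razgon and V. Zamaraev. Well-quasi-ordering versus clique-width. *JCTB*, 2018.
- D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
- D. Olteanu and J. Huang. Secondary-storage confidence computation for conjunctive queries with inequalities. *SIGMOD*, 2009.
- C. P. Schnorr. A lower bound on the number of additions in monotone computations. *TCS*, 1976.

## A APPENDIX

### A.1 PROOF OF THEOREM 6.2

For the upper bound, use the encoding of Section 5.2. Replace the probability factor at $p$ by $Z_\tau$ if $p$ has outgoing tuple $\tau$, and by 1 otherwise. The control flow of the algorithm does not depend on the weights, so its trace is a monotone circuit of size $n^{O(\log^k n)}$.

For the lower bound we use the theorem of Schnorr (1976). Suppose that a polynomial has $S$ monomials, and that whenever one of them divides a product of two of them, it equals one of those two. Then every monotone circuit for it has at least $S-1$ additions.

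Let $n$ be large, and take the largest even $t$ with $m=2^t\le n$. Apply Section 7.2, with $C_{ii}$ the equality relation and $C_{ij}=[m]^2$ for $i\ne j$. In a circuit for $F_{k,n}$, set the variables of all non-candidates to 0.

Next, keep only the homogeneous part of highest degree, which is $|P|$. This does not enlarge a monotone circuit: at each addition whose inputs have different degrees, drop the input of lower degree (Jerrum and Snir, 1982).

For each $i,j$, choose one point of $P$ in segment $i$ and of type $j$. Call the variables of its candidates $Z_{i,j,x,y}$, and set all remaining variables to 1. The circuit now computes

$$\sum_{a\in[m]^T}\ \prod_{i,j\le T}Z_{i,j,a_i,a_j}.$$

If $c\ne a$ and $c\ne b$, choose $i,j$ with $c_i\ne a_i$ and $c_j\ne b_j$. The variable $Z_{i,j,c_i,c_j}$ occurs in the monomial of $c$, and in neither that of $a$ nor that of $b$. Schnorr's theorem gives at least $m^T-1=n^{\Omega(\log^k n)}$ additions.

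Finally, a d-DNNF can be made smooth over all ground atoms with polynomial overhead (Darwiche and Marquis, 2002). Replace $\vee$ by $+$, $\wedge$ by $\times$, each positive literal by its variable, and each negative literal by 1. The result is a monotone circuit for $F_{k,n}$, so the lower bound also holds for d-DNNFs. ∎
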